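# MINIMAX ESTIMATION OF THE STATIONARY DENSITY IN NONLINEAR AUTOREGRESSIVE MODELS WITH CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the stationary density of a geometrically mixing autoregression on $[0,1]$ whose map and noise density are both unknown. The map is piecewise smooth of sufficiently high order, with critical points of order at most $k\ge2$. The noise density is bounded and has some positive $L_2$-smoothness, so it may jump. For a stationary density in $B^s_{r,\infty}$, with $2\le r<\infty$ and $s>\max(1/r,1/k)$, the known wavelet bound on the squared $L_r$-risk is $n^{-2s/(2s+1)}$. We improve the exponent for every such $r$. For $r<2k$ we find the minimax rate, which is $(\log n)/n$ if $k=2$ and $n^{-2s/(2s+1-2/k)}$ if $k\ge3$. For $k=2$ and $s<5/4$, the rate $(\log n)/n$ is unattainable when $r>4$. The results are applied to noisy logistic maps.

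**Keywords:** nonlinear autoregression, stationary density, Besov space, critical point, minimax rate.

## 1. Introduction

A dynamical system perturbed by noise gives rise to the nonlinear autoregressive model

$$X_i=\tau(X_{i-1})+\epsilon_i. \tag{1.1}$$

We observe $X_0,\dots,X_n$ from a stationary solution and wish to estimate its marginal density $f$. Neither the map $\tau$ nor the density $h$ of the errors is known.

Doosti, Islam, Chaubey and Góra [7] base their study of (1.1) on a linear wavelet estimator of $f$. Their Theorems 3.5 and 3.6, which follow Leblanc [12], concern $f$ in a ball $F_{s_0,p,q}$ of $B^{s_0}_{p,q}$ and $r\ge\max(2,p)$. At best they give

$$\mathbb E\|\hat f-f\|_r^2\le Cn^{-2s/(2s+1)},\qquad s=s_0-1/p+1/r. \tag{1.2}$$

Rates of this form hold under other dependence conditions (Viennet [22], Dedecker and Merlevède [3]). For $p=r$ the exponent is optimal for independent data (Donoho et al. [5]). An improvement must therefore use equation (1.1), and must exclude constant maps.

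By (1.1), $f$ is the convolution of $h$ with the law of $\tau(X_0)$. Estimators that use such a structure go back to Frees [9]. Root-$n$ rates were obtained for parametric autoregressions by Kim, Zhang and Wu [10] and Truquet [21]. For nonparametric regression, see Støve and Tjøstheim [20], Escanciano and Jacho-Chávez [8], Schick and Wefelmeyer [18], and Zhao and Hernandez-Bejarano [24].

The closest of these works is [18]. It proves a uniform central limit theorem for independent observations, assuming a $C^2$ regression function with positive derivative, a design density bounded below and a twice differentiable error density. Its authors point out that a critical point slows the convolution estimator down, to $\sqrt{(\log n)/n}$ at best in the quadratic case. They had analysed this effect for sums of known powers of observations [16, 17], and rates for convolution estimators in regression with a flat point are announced in [23].

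Smooth chaotic interval maps have critical points, their stationary densities in (1.1) need not be bounded below, and uniform noise has a discontinuous density. We allow all three features. For sufficiently smooth maps with critical points of order at most $k$, and $s>\max(1/r,1/k)$, we improve (1.2) for all $2\le r<\infty$. For $r<2k$ we prove a matching lower bound over all estimators. For $r\ge2k$ the exact rate remains open. Our estimator uses the parameters of the class and searches over large finite nets, so it is not meant as a practical algorithm.

Section 2 contains the assumptions and some tools. Section 3 states the theorems and proves the upper bound. The lower bounds are proved in Section 4, and Section 5 treats dynamical systems.

## 2. Preliminaries

### 2.1. The model

Fix integers $k\ge2$ and $\beta\ge2$, and real numbers

$$2\le r<\infty,\qquad s>\max(1/r,1/k),\qquad 0<t\le s-1/k,\qquad M\ge2.$$

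Positive constants $c,C$ depend only on these parameters and on the number $\kappa$ of Section 3. Throughout, $n$ is large.

Let $\{X_i\}_{i\in\mathbb Z}$ be a strictly stationary solution of (1.1) with values in $[0,1]$. The errors are iid with mean zero, and $\epsilon_i$ is independent of $\{X_l:l<i\}$. They necessarily lie in an interval of length one, so both $f$ and $h$ may be regarded as densities on the circle $\mathbb T=\mathbb R/\mathbb Z$. Outside Section 4, norms and convolutions are taken on $\mathbb T$.

Write $S_yu=u(\cdot-y)$ and $D_N(x)=\sum_{|j|\le N}e^{2\pi ijx}$. Let $\mathcal B$ be the set of probability densities $u$ with $\|u-D_N*u\|_r\le MN^{-s}$ for all $N\ge1$. These are the densities in a ball of $B^s_{r,\infty}(\mathbb T)$. The set $\mathcal B$ is convex and compact in $L_r$. Since $s>1/r$, its elements are continuous and uniformly bounded.

We denote by $\mathcal M$ the class of processes satisfying the following conditions.

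**(A1)** $h\le M$, and $\|h-D_N*h\|_2\le MN^{-t}$ for all $N\ge1$.

**(A2)** The map $\tau:[0,1]\to[0,1]$ is $C^\beta$ outside a set $Z\supset\{0,1\}$ of at most $M$ points. For $x\notin Z$ and $1\le l\le\beta$,

$$|\tau'(x)|\ge M^{-1}\operatorname{dist}(x,Z)^{k-1},\qquad |\tau^{(l)}(x)|\le M\min\{1,\ |\tau'(x)|\operatorname{dist}(x,Z)^{1-l}\}.$$

**(A3)** $f\in\mathcal B$.

**(A4)** $\sup_A|P(X_l\in A\mid X_0)-P(X_l\in A)|\le Me^{-l/M}$ almost surely, for all $l\ge1$.

The set $Z$ is unknown. Suppose that $\tau$ has finitely many branches, each $C^\infty$ on a closed interval, and that the first $k$ derivatives of a branch never vanish together. By Taylor's formula, (A2) then holds for every $\beta$ and some $M$, with $Z$ the set of endpoints and critical points of the branches.

For an individual process, (A4) asks no more than strong mixing. Indeed, a bounded $h$ gives Doeblin's condition, under which a mixing stationary chain converges uniformly at a geometric rate ([6], Chapter V).

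### 2.2. Some tools

We use three classical facts.

- The operators $u\mapsto D_N*u$ are bounded on $L_q$ uniformly in $N$, for $1<q<\infty$ (M. Riesz).
- A trigonometric polynomial $v$ of degree at most $N$ satisfies $\|v'\|_q\le 2\pi N\|v\|_q$ (Bernstein).
- It also satisfies $\|v\|_{q}\le CN^{1/p-1/q}\|v\|_p$ for $p\le q$ (Nikolskii).

Put $(X,Y)=(X_0,X_1)$. For any measurable $\sigma$, the conditional density of $Y-\sigma(X)$ on $\mathbb T$ given $X$ is at most $M$. Hence $f\le M$ and

$$\mathbb E\big[|v(Y-\sigma(X))|^q\mid X\big]\le M\|v\|_q^q. \tag{2.1}$$

Our estimator uses a fixed number of *blocks* of consecutive pairs $(X_{i-1},X_i)$. The blocks and the gaps between them have length of order $n$. By (A4), the joint law of the blocks is within $Ce^{-cn}$, in total variation, of the law of independent blocks. The final estimator will belong to $\mathcal B$ and so has bounded loss. We may therefore treat the blocks as independent. The average over a block is denoted by $\mathbb P$, with subscripts to distinguish blocks.

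**Lemma 2.1.** *If $G=G(X,Y)$ takes values in $L_q(\mathbb T)$, where $q\in\{2,r\}$, then*

$$\mathbb E\|\mathbb PG-\mathbb EG\|_q^2\le Cn^{-1}\|\mathbb EG^2\|_{q/2}+Cn^{-2+2/q}\big(\mathbb E\|G\|_q^q\big)^{2/q}.$$

**Proof.** By (A4) and the Markov property, the pairs are geometrically $\phi$-mixing, hence geometrically $\rho$-mixing [2]. For centred stationary real variables with this property, Shao's inequality [19] gives

$$\mathbb E|\xi_1+\dots+\xi_m|^q\le C\{m^{q/2}(\mathbb E\xi_1^2)^{q/2}+m\,\mathbb E|\xi_1|^q\}.$$

Apply it at each point of $\mathbb T$, integrate, and use Jensen's inequality. ∎

The next lemma is the median-of-means device of Nemirovsky and Yudin [15].

**Lemma 2.2.** *Let $0<\vartheta\le1/5$ be fixed, and let $\mathcal G$ be a family of real functions of $(X,Y)$ with $\log|\mathcal G|\le Cn^{\vartheta}$. From one block we can compute numbers $\hat m(G)$ such that, with probability at least $1-Cn^{-2}$,*

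$$|\hat m(G)-\mathbb EG|^2\le Cn^{\vartheta-1}\,\mathbb EG^2\qquad\text{for all }G\in\mathcal G.$$

**Proof.** Choose an odd $B\asymp n^\vartheta$ with $B\ge8\log|\mathcal G|+16\log n$. Cut the block into $2B$ equal pieces and keep every second one. Up to total variation $Cn^{-2}$, the retained pieces are independent. By Shao's inequality for $q=2$ and Chebyshev's inequality, the average over each piece satisfies the stated bound for a given $G$ with probability at least $3/4$. Let $\hat m(G)$ be the median of these averages. By Hoeffding's inequality it fails with probability at most $e^{-B/8}$. Now sum over $\mathcal G$. ∎

**Lemma 2.3.** *For $0<\varepsilon<1/2$ there is a family $\mathcal N_\varepsilon$ of maps $\sigma$ satisfying (A2), with exceptional sets $Z_\sigma$, such that $\log|\mathcal N_\varepsilon|\le C\varepsilon^{-1/\beta}$ and the following holds. For every $(\tau,Z)$ as in (A2), some $\sigma^*\in\mathcal N_\varepsilon$ has $\|\sigma^*-\tau\|_2\le\varepsilon$, and every point of $Z$ is within $\varepsilon$ of $Z_{\sigma^*}$.*

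**Proof.** Take a grid of mesh $c\varepsilon^2$ and classify the maps by the closed cells that meet $Z$. There are at most $\varepsilon^{-C}$ classes. Removing these cells leaves at most $M$ intervals. On each of them, a bounded subset of $C^\beta$ can be covered by $\exp(C\varepsilon^{-1/\beta})$ sets of uniform diameter $\varepsilon/2$ (Kolmogorov and Tikhomirov [11]). Refine the classification accordingly, and take one map from each nonempty class. ∎

## 3. Density function estimation

If $r<2k$, put $\kappa=1-2/k$. If $r\ge2k$, fix any $\kappa$ with $1-1/k-2/r<\kappa<1$. In both cases

$$1-2/k\le\kappa<1,\qquad \gamma:=\kappa-(1-1/k-2/r)>0.$$

Define

$$\Psi_n(\kappa)=\begin{cases}(\log n)/n,&\kappa=0,\\ n^{-2s/(2s+\kappa)},&\kappa>0.\end{cases}$$

**Theorem 3.1.** *Suppose that $\beta\ge54/\gamma$, or that $\beta\ge2$ and $2s+\kappa\ge9$. Then there is an estimator $\hat f$ such that*

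$$\sup_{\mathcal M}\mathbb E\|\hat f-f\|_r^2\le C\,\Psi_n(\kappa).$$

**Theorem 3.2.** *Let $\beta\ge2$, and let $M$ be large enough in terms of the other parameters.*

(i) *We have $\inf_{\hat f}\sup_{\mathcal M}\mathbb E\|\hat f-f\|_r^2\ge c\,\Psi_n(1-2/k)$. The bound already holds on a subclass with a single known map.*

(ii) *If $k=2$, $r>4$ and $s<5/4$, then*

$$\inf_{\hat f}\sup_{\mathcal M}\mathbb E\|\hat f-f\|_r^2\ge c\,n^{-1+\lambda},\qquad \lambda=\frac{\min(1-4/r,\ 5-4s)}{2\beta+1}>0.$$

Thus Theorem 3.1 gives the minimax rate for $r<2k$, and in this range ignorance of $\tau$ costs only a constant factor. Part (ii) shows that for $k=2$ the range cannot in general be extended beyond $r=4$.

To compare with [7], let $f\in F_{s_0,p,q}$ with $p\le r$. By the Besov embedding, (A3) holds with the $s$ of (1.2), and $s>1/r$ means $s_0>1/p$. On $\mathcal M$, Theorem 3.1 therefore replaces the denominator $2s+1$ in (1.2) by $2s+\kappa$, with a logarithmic factor if $\kappa=0$.

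For the proof, put $T=\lfloor n^{1/(2s+\kappa)}\rfloor$. Let $V=T^\kappa$ if $\kappa>0$, and $V=\log n$ if $\kappa=0$. Then

$$V/n\asymp\Psi_n(\kappa),\qquad T^{-2s}\le CV/n,\qquad T\le T^{\kappa+2/k}\le n. \tag{3.1}$$

By (A3), it suffices to estimate $D_T*f$ with squared error $CV/n$. We do this through five lemmas. The first two bound the variance of a convolution estimator.

**Lemma 3.3.** *Let $\sigma$ satisfy (A2), and let $\nu$ be the law of $\sigma(X)$. Then $\|D_T*\nu\|_2^2\le CV$. Moreover, $\|v^2*\nu\|_{r/2}\le CV$ for every real trigonometric polynomial $v$ of degree at most $T$ with $\|v\|_2\le1$.*

**Proof.** Write $\nu=\nu_0+\nu_1$, where $\nu_0$ comes from the points within $T^{-1/k}$ of $Z_\sigma$. The mass of $\nu_0$ is at most $CT^{-1/k}$. A change of variables on each monotone branch shows that $\nu_1$ has a density, and that for $q\ge1$

$$\|\nu_1\|_q^q\le C\int_{T^{-1/k}}^1x^{-(k-1)(q-1)}\,dx. \tag{3.2}$$

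Taking $q=2$ gives $\|D_T*\nu\|_2^2\le CT^{1-2/k}+2\|\nu_1\|_2^2\le CV$.

By the inequalities of Young and Nikolskii,

$$\|v^2*\nu\|_{r/2}\le CT^{1-2/r-1/k}+\|\nu_1\|_{r/2}.$$

The exponent here is $\kappa-\gamma$. If it is negative, (3.2) shows that $\|\nu_1\|_{r/2}\le C$. Otherwise (3.2) gives $\|\nu_1\|_{r/2}\le CT^{\kappa-\gamma}\log T\le CV$. ∎

A *band kernel* is a kernel $K=D_{U'}$ or $K=D_{U'}-D_U$ with $U<U'\le T$. Given a map $\sigma$, let $\hat\nu_\sigma$ be the empirical law of $\sigma(X)$ on one block. Using a second block, define the convolution estimator

$$F_\sigma=\mathbb P_2\big[S_{Y-\sigma(X)}(K*\hat\nu_\sigma)\big]. \tag{3.3}$$

Note that $\mathbb EF_\tau=K*f$.

**Lemma 3.4.** *For every band kernel and every fixed $\sigma$ satisfying (A2), $\mathbb E\|F_\sigma-\mathbb EF_\sigma\|_r^2\le CV/n$.*

**Proof.** Let $h_\sigma\le M$ be the density of $R=Y-\sigma(X)$, and put $Q=K*\hat\nu_\sigma$. Then

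$$F_\sigma-\mathbb EF_\sigma=\big(\mathbb P_2[S_RQ]-h_\sigma*Q\big)+K*(\mathbb P_1-\mathbb E)[S_{\sigma(X)}h_\sigma].$$

The last term has mean squared $L_r$-norm at most $C/n$, by Lemma 2.1 and Riesz's theorem. For the first term, condition on the first block. Lemma 2.1, (2.1) and Nikolskii's inequality give the bound

$$Cn^{-1}\|Q\|_2^2\{1+(T/n)^{1-2/r}\}\le Cn^{-1}\|Q\|_2^2.$$

Finally, $\mathbb E\|Q\|_2^2\le CV+CT/n\le CV$ by Lemmas 3.3 and 2.1. ∎

We now remove the knowledge of $\tau$. At low frequencies we insert a pilot map in (3.3) and cancel the first-order error. The correction is related to that of [18, Section 4], but it requires neither a score function nor finite Fisher information.

**Lemma 3.5.** *Let $T_0=\min(T,\lfloor n^{1/9}\rfloor)$. There is an estimator $\hat f_0$, based on four blocks, such that $\mathbb E\|\hat f_0-D_{T_0}*f\|_r^2\le CV/n$.*

**Proof.** *The pilot.* Put $\mathcal E(\sigma)=\mathbb E(\sigma(X)-\tau(X))^2$, and take the net $\mathcal N_\varepsilon$ with $\varepsilon=n^{-2/5}$. For $\sigma,\sigma'$ in the net let

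$$G_{\sigma\sigma'}=(Y-\sigma(X))^2-(Y-\sigma'(X))^2.$$

Its mean is $\mathcal E(\sigma)-\mathcal E(\sigma')$, and its second moment is at most $8\{\mathcal E(\sigma)+\mathcal E(\sigma')\}$. By Lemma 2.2 with $\vartheta=1/5$, with probability at least $1-Cn^{-2}$ all pairs satisfy

$$|\hat m(G_{\sigma\sigma'})-\mathcal E(\sigma)+\mathcal E(\sigma')|\le\tfrac12\{\mathcal E(\sigma)+\mathcal E(\sigma')\}+Cn^{-4/5}.$$

As in Lecué and Lerasle [13], choose $\sigma$ to minimize $\max_{\sigma'}\hat m(G_{\sigma\sigma'})$. On this event the criterion at $\sigma^*$ is at most $Cn^{-4/5}$, while at $\sigma$ it is at least $\frac12\mathcal E(\sigma)-Cn^{-4/5}$. Since $\mathcal E\le1$, we obtain

$$\mathbb E\,\mathcal E(\sigma)^2\le Cn^{-8/5}. \tag{3.4}$$

*The estimator.* Write $D=D_{T_0}$ and $R=Y-\sigma(X)$. On a new block compute $\hat h=\mathbb P[S_RD]$. Put $v=\hat h'/\|\hat h'\|_2$, with $v=0$ if $\hat h'=0$. With the two remaining blocks, form $F_\sigma$ for $K=D$ and set

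$$\hat f_0=F_\sigma+\mathbb P_2[v(R)S_{\sigma(X)}v]-\mathbb P_2[v(R)]\,\mathbb P_1[S_{\sigma(X)}v].$$

*The stochastic term.* Condition on $\sigma$ and $v$. Lemma 3.4 handles $F_\sigma$. For $G=v(R)S_{\sigma(X)}v$, and also for $G=S_{\sigma(X)}v$, (2.1) and Nikolskii's inequality give

$$\mathbb EG^2\le M\,v^2*\nu,\qquad \mathbb E\|G\|_r^r\le CT_0^{r-2}.$$

Since $T_0^2\le n$, Lemmas 2.1 and 3.3 yield $\mathbb E\|\mathbb PG-\mathbb EG\|_r^2\le CV/n$ in both cases. The last term of $\hat f_0$, after centring and up to sign, equals

$$\mathbb P_2[v(R)]\,(\mathbb P_1-\mathbb E)[S_{\sigma(X)}v]+(\mathbb P_2-\mathbb E)[v(R)]\;(v*\nu).$$

It obeys the same bound, because the blocks are independent, $\mathbb Ev(R)^2\le M$ and $\|v*\nu\|_r^2\le\|v^2*\nu\|_{r/2}$.

*The bias term.* Put $\delta=\tau-\sigma$, $g=D*h$, $\bar g=\mathbb E S_{\delta(X)}g$ and $\Pi u=\langle u,v\rangle v$. We have

$$D*f=\mathbb E[S_{\sigma(X)}S_{\delta(X)}g],\qquad \mathbb EF_\sigma=\mathbb E[S_{\sigma(X)}\bar g],\qquad \mathbb E[v(R)\mid X]=\langle S_{\delta(X)}g,v\rangle.$$

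The conditional bias of $\hat f_0$ is therefore

$$b=-\mathbb E\big[S_{\sigma(X)}(I-\Pi)(S_{\delta(X)}g-\bar g)\big].$$

Taylor's formula gives $\|S_yg-g+yg'\|_2\le CT_0^2y^2$. Also $(I-\Pi)\hat h'=0$, so that $\|(I-\Pi)g'\|_2\le CT_0\|\hat h-g\|_2$. Hence

$$\|b\|_2\le CT_0\,\mathcal E(\sigma)^{1/2}\|\hat h-g\|_2+CT_0^2\,\mathcal E(\sigma).$$

Given $\sigma$, the mean of $\hat h$ is $\bar g$, and $\mathbb E\|\hat h-g\|_2^2\le CT_0/n+CT_0^2\mathcal E(\sigma)$. Using $\|b\|_r^2\le CT_0\|b\|_2^2$ and (3.4), we get

$$\mathbb E\|b\|_r^2\le CT_0^4n^{-9/5}+CT_0^5n^{-8/5}\le C/n.\qquad∎$$

At high frequencies this expansion is no longer accurate enough. We use instead the fact that most of the mass of $X$ contributes almost nothing to those frequencies, and can be discarded.

**Lemma 3.6.** *Let $u\in\mathcal B$, $\Lambda\ge2$ and $\varrho=\Lambda^{-1/k}$. Let $W\supset\{0,1\}$ be a set of at most $2M$ points of $[0,1]$. From $u,\Lambda,W$ one can construct a function $\chi$ such that*

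$$0\le\chi\le u,\qquad\int(u-\chi)\le C\varrho,$$

*and with the following property. If $(\tau,Z)$ satisfies (A2) and every point of $Z$ is within $\varrho/2$ of $W$, then*

$$\Big|\int_0^1\chi(x)e^{-2\pi ij\tau(x)}dx\Big|\le C(\Lambda/|j|)^{\beta-1},\qquad j\ne0. \tag{3.5}$$

**Proof.** Fix $a$ with $\max(1/r,1/k)<a<\min(s,1)$. For $0<\ell\le1$ put $\omega_\ell u(x)=\sup_{|y-x|\le2\ell}|u(y)-u(x)|$. We first show that

$$\|\omega_\ell u\|_r\le C\ell^a. \tag{3.6}$$

The dyadic Fourier blocks $u_i$ of $u$ sum uniformly to $u$. They satisfy $\|u_i\|_r\le C2^{-ia}$ and $\|u_i'\|_r\le C2^{i(1-a)}$. If $2^i\ell\le1$, integrating $u_i'$ gives $\|\omega_\ell u_i\|_r\le C\ell2^{i(1-a)}$. If $2^i\ell>1$, use

$$\sup_{|y-x|\le2\ell}|u_i(y)|^r\le|u_i(x)|^r+r\int_{x-2\ell}^{x+2\ell}|u_i|^{r-1}|u_i'|$$

and Hölder's inequality to get $\|\omega_\ell u_i\|_r\le C(2^i\ell)^{1/r}2^{-ia}$. Summing over $i$ proves (3.6).

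Let $u^{[\ell]}$ be the function $x\mapsto\inf_{|y-x|\le\ell}u(y)$, convolved with a standard mollifier supported in $[-\ell,\ell]$. Then $0\le u^{[\ell]}\le u$ and $u-u^{[\ell]}\le\omega_\ell u$. The $l$-th derivative of $u^{[\ell]}$ is $O(\ell^{-l})$.

Take a smooth nondecreasing $\theta$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $d=\varrho,2\varrho,4\varrho,\dots$ put

$$\Theta_d(x)=\prod_{z\in W}\theta(|x-z|/d),\qquad\zeta_d=\Theta_d-\Theta_{2d},\qquad\ell_d=\frac1{\Lambda d^{k-1}}\le d.$$

The function $\zeta_d$ is nonnegative and supported where $d\le\operatorname{dist}(x,W)\le4d$. Its $l$-th derivative is $O(d^{-l})$, and $\sum_d\zeta_d=\Theta_\varrho$. Define

$$\chi=\sum_{d<1}\zeta_d\,u^{[\ell_d]}.$$

Then $0\le\chi\le u$. By (3.6) and Hölder's inequality,

$$\int(u-\chi)\le C\varrho+C\sum_{d<1}d^{1-1/r}\ell_d^{\,a}.$$

The summand is monotone in $d$. It equals $\varrho^{1-1/r+a}$ at $d=\varrho$ and $\varrho^{ka}$ at $d=1$. Both exponents exceed one, and there are $O(\log\Lambda)$ terms. The sum is therefore $O(\varrho)$.

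On the support of $\zeta_d$ we have $\operatorname{dist}(x,Z)\ge d/2$. Thus (A2) gives

$$|(1/\tau')^{(l)}|\le Cd^{1-k}d^{-l}\le Cd^{1-k}\ell_d^{-l},\qquad 0\le l\le\beta-1.$$

An integration by parts replaces an amplitude $A$ by $(A/\tau')'/(2\pi ij)$, with no boundary terms. Start from $A=\zeta_du^{[\ell_d]}$, whose $l$-th derivative is $O(\ell_d^{-l})$. Each step multiplies these derivative bounds by $Cd^{1-k}/(\ell_d|j|)=C\Lambda/|j|$. After $\beta-1$ steps, the contribution of $\zeta_d$ is at most $Cd(\Lambda/|j|)^{\beta-1}$. Summing over $d$ proves (3.5). ∎

We now choose among the estimators $F_\sigma$ by pairwise tests, in the manner of Birgé [1] and Devroye and Lugosi [4]. Lemma 3.6 lowers the variance of the tests enough to pay for the size of the net. It requires a guess $u$ of the density of $X$, which is the unknown $f$ itself. However, the error of the guess is passed on only with a small factor.

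**Lemma 3.7.** *Let $\beta\ge54/\gamma$, $\eta=\gamma/18$ and $\eta_0=\min\{\eta,2t/(9r)\}$. Let $K=D_{U'}-D_U$, where $\lfloor n^{1/9}\rfloor\le U<U'\le\min(T,n^\eta U)$. From any $u\in\mathcal B$ and three blocks one can construct $\hat F$ such that, for an event $\Omega$ of probability at least $1-Cn^{-2}$,*

$$\mathbb E\big[\|\hat F-K*f\|_r^2\,\mathbf 1_\Omega\big]\le CV/n+Cn^{-\eta_0}\|u-f\|_r^2.$$

**Proof.** Put $e=\|u-f\|_r$. Take $\mathcal N_\varepsilon$ with $\varepsilon=n^{-3}$, so that $\log|\mathcal N_\varepsilon|\le Cn^\eta$. Form all the $F_\sigma$ from two blocks. Since $\|K'\|_\infty\le CT^2$,

$$\|F_{\sigma^*}-F_\tau\|_\infty\le CT^2(\mathbb P_1+\mathbb P_2)|\sigma^*(X)-\tau(X)|.$$

Together with $T\le n$ and Lemma 3.4, this gives

$$\mathbb E\|F_{\sigma^*}-K*f\|_r^2\le CV/n. \tag{3.7}$$

*The tests.* Let $r^*=r/(r-1)$. For each unordered pair $\{\sigma,\sigma'\}$, convolve a norming function of $F_\sigma-F_{\sigma'}$ with $K$. We obtain a real $\varphi=\varphi_{\sigma\sigma'}$ with $K*\varphi=\varphi$ and

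$$|\langle F_\sigma-F_{\sigma'},\varphi\rangle|=\|F_\sigma-F_{\sigma'}\|_r,\qquad\|\varphi\|_{r^*}\le C,\qquad\|\varphi\|_2^2\le C(U')^{1-2/r}.$$

Apply Lemma 3.6 with $W=Z_\sigma\cup Z_{\sigma'}$ and $\Lambda=Un^{-\eta}$. Here $\Lambda\ge2$ for large $n$, because $\eta<1/12$. Put $w=1-\chi/u\in[0,1]$, with $w=1$ where $u=0$.

Conditionally on the first two blocks, apply Lemma 2.2 with $\vartheta=\eta$ to the functions $w(X)\varphi(Y)$ on the third block. Call the estimates $\hat m_{\sigma\sigma'}$, and let $\Omega$ be the event in that lemma. Let $\hat\sigma$ minimize

$$\Gamma(\sigma)=\max_{\sigma'}|\langle F_\sigma,\varphi_{\sigma\sigma'}\rangle-\hat m_{\sigma\sigma'}|,$$

and put $\hat F=F_{\hat\sigma}$. Considering the pair $\{\hat\sigma,\sigma^*\}$, we find

$$\|\hat F-F_{\sigma^*}\|_r\le2\Gamma(\sigma^*)\le C\|F_{\sigma^*}-K*f\|_r+2\max_{\sigma'}|\mathbb E\varphi_{\sigma^*\sigma'}(Y)-\hat m_{\sigma^*\sigma'}|. \tag{3.8}$$

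In the last term, and in the rest of the proof, $\varphi$ is held fixed under the expectation. Only pairs containing $\sigma^*$ occur, and (3.5) holds for them.

*Bias of the tests.* Put $g=K*h$. Since $(1-w)f=\chi+(1-w)(f-u)$,

$$|\mathbb E[(1-w(X))\varphi(Y)]|\le C\Big\|\int\chi(x)S_{\tau(x)}g\,dx\Big\|_r+C\|g\|_r\,e.$$

Summing Fourier coefficients and using (3.5), we bound the first term by $C\sqrt T\|g\|_2\,n^{-\eta(\beta-1)}\le Cn^{-1/2}$. By (A1) and Riesz's theorem, $\|g\|_2\le Cn^{-t/9}$ and $\|g\|_{2r}\le C$. Hölder's inequality then gives $\|g\|_r\le Cn^{-t/(9r)}$. So the squared bias is at most $C/n+Cn^{-\eta_0}e^2$.

*Fluctuation of the tests.* We have $\int wf\le\int(u-\chi)+e\le C\Lambda^{-1/k}+e$. By (2.1), on $\Omega$,

$$|\hat m_{\sigma^*\sigma'}-\mathbb E[w(X)\varphi(Y)]|^2\le Cn^{\eta-1}(U')^{1-2/r}(\Lambda^{-1/k}+e).$$

Now $\Lambda^{-1/k}\le n^\eta(U')^{-1/k}$. Since $U'\ge n^{1/9}$, we also have

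$$(U')^{1-2/r}=(U')^{\kappa+1/k-\gamma}\le n^{-2\eta}(U')^{\kappa+1/k}.$$

The squared fluctuation is therefore at most

$$C\frac{T^\kappa}n+Cn^{-\eta}\,e\,\frac{T^{\kappa+1/k}}n\le C\frac{T^\kappa}n+Cn^{-\eta}e^2+C\frac{T^{2\kappa+2/k}}{n^2}\le C\frac Vn+Cn^{-\eta}e^2,$$

by (3.1). Substituting these bounds in (3.8) and using (3.7) proves the lemma. ∎

**Proof of Theorem 3.1.** Replacing an estimator by its nearest point of $\mathcal B$ in $L_r$ at most doubles its error and makes the loss bounded. If $2s+\kappa\ge9$, then $T_0=T$, and the theorem follows from Lemma 3.5, (A3) and (3.1).

Otherwise, cut the frequencies $T_0<|j|\le T$ into a bounded number of bands as in Lemma 3.7. Start with $\hat f^{(0)}\equiv1\in\mathcal B$. Given $\hat f^{(m)}$, use fresh blocks to estimate each band by Lemma 3.7 with $u=\hat f^{(m)}$. Add these estimates to that of Lemma 3.5, and let $\hat f^{(m+1)}$ be the point of $\mathcal B$ nearest to the sum. The exceptional events contribute $O(n^{-2})$ to the risk, so

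$$\mathbb E\|\hat f^{(m+1)}-f\|_r^2\le CV/n+Cn^{-\eta_0}\,\mathbb E\|\hat f^{(m)}-f\|_r^2.$$

After $\lceil1/\eta_0\rceil$ steps the risk is at most $CV/n$. The number of blocks used is bounded independently of $n$, as required in Section 2.2. ∎

## 4. Lower bounds

In this section norms and convolutions are taken on $\mathbb R$. A change in $h$ usually changes the law of $\tau(X)$ as well. We avoid this by a periodic construction.

Let $L=1/16$. Consider systems in which $\tau$ is $L$-periodic and $\epsilon_i$ is uniform modulo $L$. Then $W_i=X_i\bmod L$ is uniform and independent of the past. The chain reaches its stationary law in two steps, so (A4) holds. The stationary density is $h*\nu$, where $\nu$ is the law of $\tau(W_0)$.

The vector $(W_{-1},\dots,W_n)$ has the same law in all such systems. Given this vector, $X_0,\dots,X_n$ are independent, and $X_i$ has mass $Lh(x-\tau(W_{i-1}))$ at each $x\in W_i+L\mathbb Z$. The squared Hellinger distance $H^2$ is subadditive over products. Hence the laws of the samples from two systems $(\tau,h)$ and $(\tilde\tau,\tilde h)$ satisfy

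$$H^2\le(n+1)\,\mathbb E\int\Big(\sqrt{h(y-\tau(W_0))}-\sqrt{\tilde h(y-\tilde\tau(W_0))}\Big)^2dy. \tag{4.1}$$

Let $h_0$ be the uniform density on $[-2L,2L]$ convolved with a smooth symmetric density supported in $[-L/2,L/2]$. It is uniform modulo $L$, and equals $4$ on $[-L,L]$. Put

$$\Delta(x)=\operatorname{dist}(x,L\mathbb Z),\qquad\tau_0=\tfrac12+\Delta^k.$$

This map satisfies (A2) with $Z=\frac L2\mathbb Z\cap[0,1]$. All the processes below take values in $[0,1]$.

From now on $\nu$ is the law of $\tau_0(W_0)$. Its density is proportional to $(y-\frac12)^{1/k-1}$ on an interval with left endpoint $\frac12$. Split it at distance $1/N$ from this endpoint, and integrate by parts in the outer piece. For $N\ge1$ and any $u$ with a compactly supported primitive $u^{(-1)}$, this gives

$$\|u*\nu\|_q\le CN^{-1/k}\big(\|u\|_q+N\|u^{(-1)}\|_q\big),\qquad1\le q\le\infty. \tag{4.2}$$

In the other direction,

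$$\Big|\int e^{i\xi y}\,\nu(dy)\Big|\ge c(1+|\xi|)^{-1/k},\qquad\xi\in\mathbb R. \tag{4.3}$$

Indeed, $\int_0^1e^{i\xi y}y^{1/k-1}dy$ has positive imaginary part for $\xi>0$, because $y^{1/k-1}$ is strictly decreasing. It is positive at $\xi=0$, and its modulus is asymptotic to a positive multiple of $\xi^{-1/k}$ as $\xi\to\infty$.

Fix a compactly supported orthonormal wavelet $\psi\in C^m$ with $m>s+2$, and write $\psi_{j,l}=2^{j/2}\psi(2^j\cdot-l)$. We use the wavelet characterization of Sobolev spaces [14] in the form

$$\Big\|\sum c_{j,l}\psi_{j,l}\Big\|_{H^{-1/k}}^2\asymp\sum2^{-2j/k}c_{j,l}^2,$$

where the sums run over levels $j\ge0$. We also use the following standard interpolation inequality. If $\|u\|_q\le A$ and $\|u^{(m)}\|_q\le AN^m$ with $N\ge1$, then $\|u\|_{B^a_{q,1}}\le CAN^a$ for $0<a<m$.

**Proof of Theorem 3.2.** (i) Put $T=n^{1/(2s+1-2/k)}$. Consider the $\psi_{j,l}$ supported in $[-L,0]$ with $j\ge j_*$ and $2^j\le T$. For a suitable fixed $j_*\ge4$, their number at level $j$ is of order $2^j$, and their shifts by $L$ are other members of the basis. For $\theta_{j,l}\in\{0,1\}$ and a small $c_0>0$, set

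$$u_j=\frac{c_0}{\sqrt n}\sum_l\theta_{j,l}\{\psi_{j,l}-\psi_{j,l}(\cdot-L)\},\qquad h_\theta=h_0+\sum_ju_j,\qquad f_\theta=h_\theta*\nu.$$

For $-1\le i\le m$,

$$\|u_j^{(i)}\|_\infty\le Cc_0n^{-1/2}2^{j(i+1/2)}\le Cc_0\,2^{j(i-s+1/k)}(2^j/T)^s.$$

So $\|h_\theta-h_0\|_\infty\le1$ if $c_0$ is small. Thus $h_\theta$ is a density with mean zero that is uniform modulo $L$. By interpolation and summation over $j$, the $h_\theta$ are bounded in $B^{s-1/k}_{\infty,1}$. Using also (4.2) with $N=2^j$, we see that the $f_\theta$ are bounded in $B^s_{\infty,1}$. All the systems $(\tau_0,h_\theta)$ therefore belong to $\mathcal M$ when $M$ is large.

By Plancherel's theorem, (4.3) and the wavelet characterization,

$$\|f_\theta-f_{\theta'}\|_2^2\ge\frac{c\,c_0^2}n\sum_{j,l}2^{-2j/k}|\theta_{j,l}-\theta'_{j,l}|.$$

If $\theta$ and $\theta'$ differ in one coordinate, (4.1) gives $H^2\le Cc_0^2$. For small $c_0$, the total variation distance between the two sample laws is then at most $1/2$.

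We finish with Assouad's argument. Given $\hat f$, let $f_{\hat\theta}$ be the member of the family nearest to it in $L_2[0,1]$. Then $\|f_{\hat\theta}-f_\theta\|_2\le2\|\hat f-f_\theta\|_r$. Under the uniform prior on $\theta$, each coordinate of $\hat\theta$ is wrong with probability at least $1/4$. The maximal risk is thus at least

$$\frac cn\sum_{j\ge j_*,\ 2^j\le T}2^{j(1-2/k)}\asymp\Psi_n(1-2/k).$$

(ii) Now $k=2$, and we perturb the map. Put

$$N=n^{2/(2\beta+1)},\qquad\delta=c_0N^{-\beta/2},\qquad A=N^{-1/2-(s-1-1/r)_+}.$$

Fix a nonzero $\zeta\in C_c^\infty((0,1))$, and define

$$u(x)=A\psi(N(x+L/2)),\qquad h=h_0+u-u(\cdot-L),\qquad\tau_1=\tau_0+\delta\,\zeta(N\Delta^2).$$

We compare the systems $(\tau_0,h)$ and $(\tau_1,h)$, with stationary densities $f_0$ and $f_1$.

Both belong to $\mathcal M$. The first $\beta$ derivatives of $\tau_1-\tau_0$ are $O(c_0)$. Since $\delta N\le c_0$, we have $|\tau_1'|\ge\Delta$ for small $c_0$, and (A2) follows. Condition (A1) holds because $\|u\|_{H^t}\le CAN^{t-1/2}\le C$. The laws of $\tau_0(W_0)$ and $\tau_1(W_0)$ differ by $O(N^{-1/2})$ in total variation. By (4.2) and interpolation, the convolution of $u$ with either law has $B^s_{r,1}$-norm at most $CAN^{s-1/2-1/r}\le C$. This gives (A3).

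The square root of the smooth, compactly supported function $h_0$ is Lipschitz, and $\|u'\|_2^2\le CA^2N\le C$. Hence $\|(\sqrt h)'\|_2\le C$, and (4.1) gives

$$H^2\le Cn\delta^2N^{-1/2}=Cc_0^2.$$

It remains to separate $f_0$ from $f_1$. The variable $N\Delta(W_0)^2$ has density $L^{-1}(Nz)^{-1/2}$ at $z\in(0,1)$. For $y=\frac12-\frac L2+\xi/N$, with $\xi$ in a fixed bounded interval,

$$\begin{aligned}f_1(y)-f_0(y)&=\frac A{L\sqrt N}\int_0^1\{\psi(\xi-z-\delta N\zeta(z))-\psi(\xi-z)\}\frac{dz}{\sqrt z}\\&=-\frac{A\delta\sqrt N}L\{\Xi(\xi)+O(c_0)\},\end{aligned}$$

where $\Xi$ is the convolution of $\psi'$ with $\zeta(z)/\sqrt z$. Both factors are nonzero and compactly supported, so $\Xi\not\equiv0$. For small $c_0$ it follows that $|f_1-f_0|\ge cA\delta\sqrt N$ on an interval of length $c/N$. Therefore

$$\|f_1-f_0\|_r^2\ge cA^2\delta^2N^{1-2/r}\ge\frac cn\,N^{\min(1/2-2/r,\ 5/2-2s)}=c\,n^{-1+\lambda}.$$

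The two sample laws are at total variation distance at most $1/2$. Every estimator thus has risk at least $\|f_1-f_0\|_r^2/16$ under one of them. ∎

## 5. Application in dynamical systems

When the noise density has bounded variation, no separate smoothness assumption on $f$ is needed.

**Corollary 5.1.** *Assume (A2) and (A4), and let $h$ have total variation at most $M$ on $\mathbb R$. Then (A1) and (A3) hold with $t=1/r$, $s=1/r+1/k$ and a larger constant. In particular, let $k=2$, $2\le r<4$ and $\beta\ge108r/(4-r)$. Then there is an estimator with*

$$\mathbb E\|\hat f-f\|_r^2\le C(\log n)/n,$$

*uniformly over these systems.*

**Proof.** The Fourier coefficients of $h$ are $O(1/|j|)$, which gives (A1). By the Hausdorff–Young inequality, $g=h-D_N*h$ has $L_r$-norm $O(N^{-1/r})$, and its primitive with mean zero has $L_r$-norm $O(N^{-1-1/r})$.

Split the law of $\tau(X)$ into $\nu_0+\nu_1$ as in Lemma 3.3, with $N$ in place of $T$. The mass of $\nu_0$ is $O(N^{-1/k})$. On each branch, the density of $\nu_1$ is $(f/|\tau'|)\circ\tau^{-1}$. The function $f$ has bounded variation, being a convolution of $h$ with a probability measure. By (A2), $|\tau''|/|\tau'|^2\le C\operatorname{dist}(\cdot,Z)^{-k}$. The density of $\nu_1$ therefore has total variation $O(N^{1-1/k})$. An integration by parts in $g*\nu_1$ gives

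$$\|f-D_N*f\|_r\le\|g*\nu_0\|_r+\|g*\nu_1\|_r\le CN^{-1/r-1/k}.$$

The last assertion is Theorem 3.1 with $\kappa=0$ and $\gamma=2/r-1/2$. ∎

**Example 5.2.** Consider the logistic map $\tau(x)=3.7x(1-x)$ with noise uniform on $[-0.01,0.01]$. The noisy system preserves the interval $[0.2,0.935]$, and (A2) holds for $k=2$ and every $\beta$, with $Z=\{0,\frac12,1\}$. Corollary 5.1 applies, for $M$ large enough, to every strongly mixing stationary solution in this interval. For $r=2$ it gives $s=1$, at which the bound (1.2) is $n^{-2/3}$. The estimator of Theorem 3.1 has risk $O((\log n)/n)$, although it is given neither the form of the map nor that of the noise.
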